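# Near-Optimal Lower Bounds on Programs for Quantum Processes with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a quantum program be if one fixed device is to reproduce every process of a given duration and memory? We count the qubits supplied once to a causal simulator that is accurate to $\epsilon\le1/2$ against all adaptive testers. For sequences of $K$ arbitrary channels in dimension $d\ge6$, we determine this number up to absolute constants whenever $K/\epsilon$ exceeds an absolute constant. If also $K\le\epsilon d^2$, its order is $d^2K^{3/2}\epsilon^{-1/2}\log(2\epsilon d^2/K)$. Compressed port-based teleportation is therefore order-optimal for general channels, including its power-law dependence on precision and duration. For fixed visible dimension, memory dimension $r\ge12$ and duration at least a sufficiently large constant times $\log r$, our bounds match within a factor $O(\sqrt{\log r})$. In particular, qubit processes with memory $K^2$ need $\Omega(K^{11/2}\sqrt{\log K})$ program qubits. The exponent in Wang's $O(K^{11/2}\log K)$ bound on their sequential capacity thus cannot be lowered by shortening the program of a causal simulator.

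## I. Introduction

A programmable simulator receives a quantum state describing its target and then interacts with a tester in the target's place. It must answer each input before seeing the next, and it does not know which experiment is being performed. We study how the size of the program depends on duration, dimension and accuracy together.

Wang [1] uses such simulators to bound the sequential response capacity of processes with finite memory. For qubit processes with $K$ transitions and memory dimension $K^2$, that work places the capacity at a fixed small gap between $\Omega(K^4/\log^2K)$ and $O(K^{11/2}\log K)$. The upper bound is the size of a program built from port-based teleportation [2]. It spends about $n^2\sqrt K$ ports on each $n$-dimensional transition, because each transition is allowed error of order $1/K$. Can a better simulator avoid this factor $\sqrt K$?

For unitary transitions it can. Exact universal programming is impossible [3], and Ref. [4] gives a lower bound linear in the dimension for approximate programming. Yang, Renner and Chiribella [5] show that the optimal cost of one unitary is $\frac{n^2-1}{2}\log(1/\epsilon)$ to leading order as $\epsilon\to0$. Classical programs attain the same leading order [6]. A net stores $K$ unitaries in $O(Kn^2\log(K/\epsilon))$ bits, so no argument confined to unitary targets can prove a larger bound.

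Programs for nonunitary channels are studied in Refs. [7,8]. Yoshida, Miyazaki and Murao [8] obtain the upper bound $\frac{n^3-1}{2}\log(1/\epsilon)+O_n(1)$ and ask for the optimal cost. Converse bounds are known for the number of teleportation ports [9] and for the number of channel queries used to prepare a program [8]. They do not give a power-law bound on program size, since they also apply to unitaries, whose programs can be compressed.

### A. Main results

All logarithms have base two. Put

$$\Lambda(n,t)=n^2t\log(1+n/t)+n^3\log(1+t/n).\tag{1}$$

Write $S_\epsilon(K;d,r)$ for the least program size at visible dimension $d$, memory dimension $r$ and response error $\epsilon\le1/2$. For $d\ge6$ and $K/\epsilon$ above an absolute constant, Theorem III.1 gives

$$S_\epsilon(K;d,1)=\Theta\big(K\,\Lambda(d,\sqrt{K/\epsilon})\big)$$

with absolute constants. The upper bound is that of Ref. [1]; our contribution is the lower bound. Its main content is the range $K\le\epsilon d^2$, where the size grows as $K^{3/2}\epsilon^{-1/2}$ up to a logarithm. The programs may be mixed and correlated across transitions, and the simulator may have any finite workspace.

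Theorem V.1 transfers the bound to fixed $d$, $r\ge12$ and $K\ge C_0\log r$, losing a factor $O_d(\sqrt{\log r})$. At $d=2$, $r=K^2$ and fixed $\epsilon$, the program exponent is exactly $11/2$. The response trees of Ref. [1] imply only the exponent $4$. This is a lower bound on programs, and we do not claim it for the capacity itself.

The proof borrows three ideas. Reusing an accurate program goes back to Ref. [5]. Conditioning on earlier successful tests is standard in parallel repetition [10]. Our information inequality is a variance-sensitive form of the random-access-code bound [11], related to the random-sign argument of Ref. [4]. We add a channel family that forces the simulator to expose its environment, and a two-copy construction that amplifies one weak branch of an unknown isometry.

Appendices A and B develop these two constructions. Appendix C derives the program bounds.

## II. Processes, simulators, and program size

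We use the model of Ref. [1]. A process in $\mathcal P_{d,r}(K)$ consists of a state on $B_0M_0$ and channels $A_sM_{s-1}\to B_sM_s$ for $1\le s\le K$. The visible systems $A_s,B_s$ have dimension $d$. Each memory $M_s$, including classical records, has dimension at most $r$.

A tester $E$ receives $B_0$, then supplies each $A_s$ and receives $B_s$ in order. It may use any finite private workspace and ends with a binary measurement. Its acceptance probability on $P$ is $f_P(E)$.

A *simulator* consists of a finite-dimensional program register $\Omega$ and fixed channels $\Omega\to B_0Q_1$ and $A_sQ_s\to B_sQ_{s+1}$. The finite workspaces $Q_s$ are unrestricted. A state on $\Omega$ is an *$\epsilon$-program* for $P$ if every tester accepts the resulting interaction with probability within $\epsilon$ of $f_P(E)$.

**Definition II.1 (Program size).** The size $S_\epsilon(K;d,r)$ is the least value of $\log\dim\Omega$ over simulators having an $\epsilon$-program for every $P\in\mathcal P_{d,r}(K)$. The classical size $S^{\rm cl}_\epsilon(K;d,r)$ additionally requires all programs to be diagonal in one basis.

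The function $\Lambda$ is increasing in both arguments, concave in $t$, and homogeneous of degree three. Changing its arguments by constant factors therefore changes it by a constant factor. With $u=\min\{n,t\}$ and $v=\max\{n,t\}$,

$$\tfrac12n^2u\log(2v/u)\le\Lambda(n,t)\le3n^2u\log(2v/u).\tag{2}$$

Let $n=dr$, $0<\epsilon\le1/2$ and $t=\sqrt{K/\epsilon}$. Appendix H of Ref. [1] constructs a simulator with error at most $\epsilon$ and program dimension at most $n\binom{N+n^3-1}{N}^K$, where $N\le25n^2t$. Since $\log\binom{N+n^3}{N}\le\Lambda(n,N/n^2)$, it gives

$$S_\epsilon(K;d,r)\le26K\,\Lambda\big(dr,\sqrt{K/\epsilon}\big).\tag{3}$$

Below, $c$ denotes a positive absolute constant that may change between occurrences. The constants $c_0$ and $C_0$ are absolute and fixed.

## III. The duration law and its mechanism

**Theorem III.1 (Program size of channel sequences).** For all $d\ge6$, $K\ge1$ and $0<\epsilon\le\min\{1/2,c_0K\}$,

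$$cK\,\Lambda\big(d,\sqrt{K/\epsilon}\big)\le S_\epsilon(K;d,1)\le26K\,\Lambda\big(d,\sqrt{K/\epsilon}\big).$$

*Proof.* Combine Eq. (3) with Proposition C.1 and the bound $I(X:\Omega)\le\log\dim\Omega$ for a classical variable $X$. ∎

Already for one channel and $d^{-2}\le\epsilon\le c_0$, the size is

$$\Theta\big(d^2\epsilon^{-1/2}\log(2\epsilon d^2)\big).$$

Logarithmic dependence on precision begins only at errors of order $d^{-2}$.

The hard channels have a control qubit. On control value zero they apply an isometry $V:\mathbb C^m\to\mathbb C^m\otimes\mathbb C^m$ and discard the second factor. On control value one they discard their input into the same environment. To keep these branches coherent, the simulator must store the discarded system in the same way in both. Running its second branch backwards then recovers the environment of the first and restores the program. This yields a reusable implementation of $V$.

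The coherence can be checked by a test that the target always passes. Testing all $K$ transitions shows that a typical one has amplitude error $O(\sqrt{\epsilon/K})$. Its program therefore survives $k$ uses, with $k$ of order $\sqrt{K/\epsilon}$.

Counting the qubits emitted in these uses would give only $k\log m$. To gain the factor $m^2$, we take $V$ to be a superposition of $k$ independent branches. One copy of the program applies $V$, the chosen branch is removed, and a second copy runs backwards on the remainder. After $k$ repetitions, the removed amplitudes add up to a constant multiple of the chosen branch. This needs no knowledge of the other branches, so the information costs of the $k$ branches add. Each costs at least $cm^2$ bits.

## IV. Classical comparison

The same reduction determines the order of the classical size.

**Proposition IV.1 (Classical programs).** Under the hypotheses of Theorem III.1,

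$$S^{\rm cl}_\epsilon(K;d,1)=\Theta\big(Kd^3\log(K/\epsilon)\big)$$

with absolute constants.

Appendix C gives the proof. At fixed admissible $K$ and $\epsilon$, general channels need order $d^3$ bits but only order $d^2\log d$ qubits. The two sizes have the same order once $K/\epsilon\ge d^3$.

## V. Growing memory and the limit of the program method

**Theorem V.1 (Program size with finite memory).** For all $d\ge2$, $r\ge12$, $K\ge C_0\log r$ and $0<\epsilon\le1/2$,

$$\frac{c}{d^3}\,K\,\Lambda\!\left(dr,\sqrt{\frac{K}{\epsilon\log r}}\right)\le S_\epsilon(K;d,r)\le26K\,\Lambda\!\left(dr,\sqrt{\frac K\epsilon}\right).$$

Appendix C proves the lower bound by passing large systems through the visible interface. By concavity, the two sides differ by a factor $O_d(\sqrt{\log r})$. Equation (2) gives the following case.

**Corollary V.2 (Quadratically growing memory).** For fixed $0<\epsilon\le1/2$ and $K\to\infty$,

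$$\Omega\big(K^{11/2}\sqrt{\log K}\big)\le S_\epsilon(K;2,K^2)\le O_\epsilon\big(K^{11/2}\log K\big).$$

Reference [1] converts a simulator with error $\epsilon<\gamma/2$ into a bound on the capacity at gap $\gamma\le1$. That bound is $\log\dim\Omega$ divided by a number at most one. By Corollary V.2, no choice of simulator brings it below order $K^{11/2}\sqrt{\log K}$. This includes heralded exact simulators with success probability at least $1/2$, since ignoring the herald gives error at most $1/2$.

**Table I.** Program sizes. The first two rows assume the hypotheses of Theorem III.1, and the last two those of Theorem V.1.

| Regime | Program size |
|---|---|
| $r=1$, $K\le\epsilon d^2$ | $\Theta\big(d^2K^{3/2}\epsilon^{-1/2}\log(2\epsilon d^2/K)\big)$ |
| $r=1$, $K\ge\epsilon d^2$ | $\Theta\big(d^3K\log(2K/(\epsilon d^2))\big)$ |
| $d=2$, $r=K^2$, fixed $\epsilon$ | $\Omega(K^{11/2}\sqrt{\log K})$ to $O_\epsilon(K^{11/2}\log K)$ |
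| Fixed $d$, $K\ge r^3$ | $\Theta_d\big(r^3K\log(K/\epsilon)\big)$ |

## VI. Discussion

Dividing the error equally among transitions and programming each one separately is optimal up to constants for general channel sequences in the range of Theorem III.1. Correlating the errors or the programs does not remove the resulting factor $\sqrt K$ when $K\le\epsilon d^2$.

For finite memory, the remaining factor $\sqrt{\log r}$ has a specific source. Each of our tests takes order $\log r$ transitions, so one run checks only order $K/\log r$ channels. We do not know whether a simulator can exploit this.

Our proof uses the fact that the simulator acts on an input it does not know. The information inequality of Ref. [1] also accepts encodings whose decoder is given a description of the tester. Our bounds do not apply to those encodings, and they do not determine the sequential capacity.

## Appendix A: From simulators to catalysts

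Unmarked operator norms are spectral norms, and a contraction is an operator of norm at most one.

**Definition A.1 (Catalyst).** Let $V:\mathbb C^m\to\mathbb C^{m^2}$ be an isometry and $W:\mathbb C^m\otimes Q\to\mathbb C^{m^2}\otimes Q$ a contraction. A positive operator $\tau$ on $Q$ is an *$\eta$-catalyst for $V$ under $W$* if $1/2\le\operatorname{Tr}\tau\le1$ and a purification $\phi$ of $\tau$ satisfies

$$\|(W-V\otimes I)(\psi\otimes\phi)\|\le\eta\quad\text{for every unit }\psi\in\mathbb C^m.\tag{A1}$$

The left side does not depend on the choice of purification.

### 1. Exposing the environment

Write $V\psi=\sum_{j=0}^{m-1}L_j\psi\otimes|j\rangle$. Let $\Phi_V$ be the channel on $\mathbb C^2\otimes\mathbb C^m$ with Kraus operators

$$\widetilde L_j=|0\rangle\langle0|\otimes L_j+|1\rangle\langle1|\otimes|0\rangle\langle j|.$$

It is trace preserving because $\sum_jL_j^*L_j=I$.

Take a reference system $\mathbb C^2\otimes\mathbb C^m$, written second. For a unit vector $\psi$, define a unit vector $\chi$ and an isometry $F$ by

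$$\chi=\frac{|0,\psi\rangle|0,0\rangle+\sum_j|1,j\rangle|1,L_j\psi\rangle}{\sqrt2},\qquad Fy=\frac{|0,y\rangle|0,0\rangle+|1,0\rangle|1,y\rangle}{\sqrt2}.$$

The *$(V,\psi)$-test* sends the first system of $\chi$ through the device and accepts on the projector $FF^*$. Since $(\widetilde L_j\otimes I)\chi=FL_j\psi$, the channel $\Phi_V$ always passes.

**Lemma A.2 (Passing the test gives a catalyst).** Let $T:\mathbb C^2\otimes\mathbb C^m\otimes Q\to\mathbb C^2\otimes\mathbb C^m\otimes Q'$ be a contraction. There is a contraction $W$, depending only on $T$, with the following property. For every $V$, every unit $\psi$ and every purification $\phi$ of a positive operator on $Q$,

$$\|(W-V\otimes I)(\psi\otimes\phi)\|^2\le4e,\qquad e:=\|\phi\|^2-\|F^*T(\chi\otimes\phi)\|^2.$$

Here $e$ is the weight rejected by the $(V,\psi)$-test.

*Proof.* Consider the contractions

$$T_0=\langle0|T|0\rangle:\mathbb C^m\otimes Q\to\mathbb C^m\otimes Q',\qquad T_1=\langle1,0|T|1\rangle:\mathbb C^m\otimes Q\to Q',$$

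and put $W=(I\otimes T_1^*)T_0$. The reference holds a copy of the control, so blocks of $T$ that change the control do not contribute to acceptance. Thus $F^*T(\chi\otimes\phi)=(y_0+y_1)/2$, where

$$y_0=T_0(\psi\otimes\phi),\qquad y_1=(I\otimes T_1)(V\psi\otimes\phi).$$

Both vectors have norm at most $\|\phi\|$, so $2e\ge\|\phi\|^2-\operatorname{Re}\langle y_1,y_0\rangle$. Also $\langle y_1,y_0\rangle=\langle V\psi\otimes\phi,W(\psi\otimes\phi)\rangle$. Hence

$$\|W(\psi\otimes\phi)-V\psi\otimes\phi\|^2\le2\|\phi\|^2-2\operatorname{Re}\langle y_1,y_0\rangle\le4e.\qquad∎$$

### 2. Distributing the error over transitions

Put $m=\lfloor d/2\rfloor$. When $d$ is odd, extend $\Phi_V$ to $\mathbb C^d$ by adding the projector onto the extra basis vector as a Kraus operator.

**Lemma A.3 (One catalyst per transition).** Let $\{V_x\}$ be a finite family of isometries, and let $X=(X_1,\dots,X_K)$ consist of independent uniform labels. Suppose that a simulator has an $\epsilon$-program $\sigma_x$, with $\epsilon\le1/2$, for every memoryless process $(\Phi_{V_{x_1}},\dots,\Phi_{V_{x_K}})$ with initial output $|0\rangle$.

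Then there are contractions $W_s$ and completely positive, trace-nonincreasing maps $\mathcal N_{x_{<s}}$ such that

$$\tau_{x_{\le s}}=\mathcal N_{x_{<s}}\big(\mathbb E[\sigma_X\mid X_{\le s}=x_{\le s}]\big)$$

is an $\eta_s(x_{\le s})$-catalyst for $V_{x_s}$ under $W_s$, and $\sum_s\mathbb E\,\eta_s^2\le4\epsilon$.

*Proof.* Enlarge the workspaces so that every simulator step is an isometry. Compress step $s$ to the $2m$-dimensional visible subspace, and let $W_s$ be given by Lemma A.2.

We choose tests recursively, with test $s$ depending only on $x_{\le s}$. Let $\mathcal N_{x_{<s}}:\Omega\to Q_s$ run the simulator against the first $s-1$ tests, keep the branch on which all accept, and discard the tester's systems. This defines $\tau_{x_{\le s}}$. Choose $\psi$ to maximize the weight that the $(V_{x_s},\psi)$-test rejects when the workspace holds $\tau_{x_{\le s}}$. Use this as test $s$, and call the maximum $e_s(x_{\le s})$.

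For a complete label $x$, consider the tester that performs all $K$ tests and accepts when all accept. It accepts the target with probability one, so it accepts the simulation with probability at least $1-\epsilon$. Averaging over later labels gives $\operatorname{Tr}\tau_{x_{\le s}}\ge1-\epsilon\ge1/2$.

By linearity, $\mathbb E\,e_s$ is the average probability that the first rejection occurs at step $s$. Hence $\sum_s\mathbb E\,e_s\le\epsilon$. Since $e_s$ is a maximum over $\psi$, Lemma A.2 gives Eq. (A1) with $\eta_s^2=4e_s$. ∎

Call a pair $(s,x_{<s})$ *good* if

$$\mathbb E[\eta_s^2\mid X_{<s}=x_{<s}]\le8\epsilon/K.\tag{A2}$$

For uniform $s$, Markov's inequality shows that $(s,X_{<s})$ is good with probability at least $1/2$.

## Appendix B: Information carried by a catalyst

When computing information, we complete a subnormalized state $\tau$ to $\tau\oplus(1-\operatorname{Tr}\tau)$ using one extra basis vector. Each map $\mathcal N_{x_{<s}}$ then extends to a channel. Operators on several copies of $Q$ are extended by zero, which preserves their expectations.

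For independent classical variables $Z_i$, the chain rule gives

$$I(Z_1,\dots,Z_p:Q)\ge\sum_iI(Z_i:Q).\tag{B1}$$

We also use a standard consequence of Theorem 4.4.5 in Ref. [12]. There is an absolute constant $C_1$ such that every real $a\times b$ matrix $Y$ with independent mean-zero entries in $[-1,1]$ satisfies

$$\mathbb E\|Y\|^2\le C_1\max\{a,b\}.\tag{B2}$$

### 1. Amplifying one branch with two copies

Let $\Gamma:\mathbb C^{m^2}\to\mathbb C^{2h}$ be a coisometry, meaning $\Gamma\Gamma^*=I$, and put $\Pi=I-\Gamma^*\Gamma$. Write $W^{(1)},W^{(2)}$ for $W$ acting on the data and on the first or second of two copies of $Q$. For an integer $q\ge1$, define

$$Z=W^{(2)*}\,\Pi\,W^{(1)},\qquad\mathcal A=\frac1{\sqrt q}\sum_{l=0}^{q-1}\Gamma W^{(1)}Z^l.$$

These operators depend only on $W,\Gamma,q$.

**Lemma B.1 (Two-copy amplifier).** The operator $\mathcal A$ is a contraction. Suppose that $\tau$ is an $\eta$-catalyst for $V$ under $W$, and that $\|\sqrt q\,\Gamma V-U\|\le\theta\le1$ for an isometry $U$. Then the matrix $M=\operatorname{Tr}_{QQ}[\mathcal A(I\otimes\tau\otimes\tau)]$ satisfies

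$$\|M\|\le1,\qquad\|M-\alpha U\|\le3q\eta+3\theta$$

for some $\alpha\in[1/8,1]$.

*Proof.* Every vector $\xi$ satisfies $\|\Gamma W^{(1)}\xi\|^2+\|Z\xi\|^2\le\|\xi\|^2$. Telescoping gives $\sum_l\|\Gamma W^{(1)}Z^l\xi\|^2\le\|\xi\|^2$. By Cauchy–Schwarz, all the partial sums

$$\mathcal A_j=q^{-1/2}\sum_{l<j}\Gamma W^{(1)}Z^l,\qquad0\le j\le q,$$

are contractions. In particular $\|M\|\le1$.

Let $\phi_i$ denote the map that attaches a purification of $\tau$ as copy $i$, and put $w=\operatorname{Tr}\tau$. Equation (A1) says that $W^{(i)}\phi_i=\phi_iV+\Delta_i$ with $\|\Delta_i\|\le\eta$. This norm bound persists after tensoring with an identity.

We first remove copy one. Define $\widetilde Z$ and $\widetilde{\mathcal A}_j$ by replacing $W^{(1)}$ with $V$, and put $D_j=\mathcal A_j\phi_1-\phi_1\widetilde{\mathcal A}_j$. The recursion $\mathcal A_{j+1}=q^{-1/2}\Gamma W^{(1)}+\mathcal A_jZ$ gives

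$$D_{j+1}=D_j\widetilde Z+\big(q^{-1/2}\Gamma+\mathcal A_jW^{(2)*}\Pi\big)\Delta_1.$$

Since $D_0=0$, we obtain $\|D_q\|\le2q\eta$.

Next we remove copy two, working from the left. With $z=V^*\Pi V$, we have $\phi_2^*\widetilde Z=z\phi_2^*+\Delta_2^*\Pi V$. Therefore $\|\phi_2^*\widetilde Z^l-z^l\phi_2^*\|\le l\eta$. Put $H=\sqrt q\,\Gamma V$, so that $\|H\|\le2$. Since $M=\phi_2^*\phi_1^*\mathcal A\phi_1\phi_2$, the two estimates give

$$\Big\|M-\frac{w^2}{q}H\sum_{l<q}z^l\Big\|\le2q\eta+\frac2q\sum_{l<q}l\eta\le3q\eta.$$

Finally, $z=I-H^*H/q$ is a contraction and $\|H^*H-I\|\le3\theta$. Hence $\|z^l-(1-1/q)^lI\|\le3l\theta/q$. Replacing $H$ by $U$ costs at most $\theta$, and then replacing $z$ by $1-1/q$ costs at most $3\theta/2$. The result is $\alpha U$ with

$$\alpha=w^2\big[1-(1-1/q)^q\big]\in[1/8,1].\qquad∎$$

### 2. The cost of one sign matrix

**Lemma B.2 (Correlation and information).** Let $Y_i$ be independent uniform signs, and let a system $Q$ be in state $\rho_Y$. Suppose that operators $x_i$ satisfy $\sum_ix_i^*x_i\le vI$ and $\sum_ix_ix_i^*\le vI$. Then

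$$\Big(\mathbb E\operatorname{Re}\sum_iY_i\operatorname{Tr}\rho_Yx_i\Big)^2\le2v\,I(Y:Q).$$

*Proof.* The observables $y_i=(x_i+x_i^*)/2$ satisfy $y_i^2\le(x_i^*x_i+x_ix_i^*)/2$. Let $O_i$ be the outcome of measuring $y_i$ alone. Then $\sum_i\mathbb EO_i^2\le v$.

Put $\beta_i=\mathbb E[Y_i\mid O_i]$. Data processing and Pinsker's inequality give $I(Y_i:Q)\ge\mathbb E\beta_i^2/2$. The expectation in the statement equals $\sum_i\mathbb E\beta_iO_i$. Cauchy–Schwarz and Eq. (B1) complete the proof. ∎

For an $h\times h$ sign matrix $Y$, fix a polar decomposition $Y=O|Y|$ with $O$ orthogonal. Define

$$J_Y=\frac1{\sqrt2}\begin{pmatrix}O\\I\end{pmatrix},\qquad\widehat Y=\begin{pmatrix}0&Y\\0&0\end{pmatrix}.$$

Then $J_Y:\mathbb C^h\to\mathbb C^{2h}$ is an isometry and $J_Y^*\widehat YJ_Y=|Y|/2$.

For uniform $Y$, invariance under signed column permutations gives $\mathbb E|Y|=\mu I$. Direct expansion gives $\operatorname{Tr}|Y|^2=h^2$ and $\mathbb E\operatorname{Tr}|Y|^4=h^2(2h-1)$. Hölder's inequality yields $h^6\le(\mu h)^2\cdot2h^3$, so

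$$\mu\ge\sqrt{h/2}.\tag{B3}$$

From now on, fix an absolute constant $0<\theta\le1$ with $12\theta\sqrt{C_1}\le10^{-3}$.

**Lemma B.3 (One sign matrix).** Let $X=(Y,X')$, where $Y$ is a uniform $h\times h$ sign matrix and $X'$ is an independent finite random variable. Fix $W,\Gamma,q$. Suppose that $\tau_X$ is an $\eta_X$-catalyst for $V_X$ under $W$, and that

$$\|\sqrt q\,\Gamma V_X-J_YU_{X'}\|\le\theta,\qquad q^2\,\mathbb E\eta_X^2\le\theta^2,$$

where each $U_{X'}:\mathbb C^m\to\mathbb C^h$ is an isometry. Then four copies of $\tau_X$ satisfy $I(Y:Q^{\otimes4})\ge2^{-18}m^2$.

*Proof.* Let $M_X$ be the matrix in Lemma B.1, and put $\delta_X=3q\eta_X+3\theta$. Then $\mathbb E\delta_X^2\le36\theta^2$ and

$$\frac1m\operatorname{Re}\operatorname{Tr}M_X^*\widehat YM_X\ge\frac1{128m}\operatorname{Tr}U_{X'}^*|Y|U_{X'}-2\delta_X\|Y\|.$$

By independence, Eqs. (B2) and (B3), and Cauchy–Schwarz, the mean of the left side is at least

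$$\frac{\sqrt h}{128\sqrt2}-12\theta\sqrt{C_1h}\ge\frac{\sqrt h}{256}.\tag{B4}$$

Write $\mathcal A_{ub}$ for the blocks of $\mathcal A$, with $1\le u\le2h$ and $1\le b\le m$. On $Q^{\otimes2}\otimes Q^{\otimes2}$ define

$$x_{uv}=\frac1m\sum_b\mathcal A_{ub}^*\otimes\mathcal A_{vb}.$$

These operators do not depend on $X$, and

$$\sum_{u,v}\widehat Y_{uv}\operatorname{Tr}\big(\tau_X^{\otimes4}x_{uv}\big)=\frac1m\operatorname{Tr}M_X^*\widehat YM_X.$$

For fixed $u$, use first $\mathcal A^*\mathcal A\le I$ and then $\mathcal A\mathcal A^*\le I$ to obtain

$$m^2\sum_vx_{uv}^*x_{uv}=\sum_{b,b'}\mathcal A_{ub'}\mathcal A_{ub}^*\otimes(\mathcal A^*\mathcal A)_{b'b}\le\sum_b\mathcal A_{ub}\mathcal A_{ub}^*\otimes I\le I.$$

Thus $\sum_{u,v}x_{uv}^*x_{uv}\le(2h/m^2)I$. The same bound holds for $\sum_{u,v}x_{uv}x_{uv}^*$, because $x_{uv}^*$ is $x_{vu}$ with its tensor factors exchanged.

Apply Lemma B.2 to the pairs $(u,v)$ in the nonzero block of $\widehat Y$. With Eq. (B4), it gives $2^{-16}h\le(4h/m^2)\,I(Y:Q^{\otimes4})$. ∎

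### 3. Isometries containing many sign matrices

**Lemma B.4 (A sequential family).** For all integers $m\ge3$ and $k\ge1$, there are independent uniform square sign matrices $X=(Y_1,\dots,Y_\nu)$ and isometries $V_X:\mathbb C^m\to\mathbb C^{m^2}$ with $m^2\nu\ge c\Lambda(m,k)$ and the following property. For each $i$,

$$\|\sqrt{q_i}\,\Gamma_iV_X-J_{Y_i}U_i\|\le\theta,\tag{B5}$$

where $q_i\le k$ is a fixed positive integer, $\Gamma_i$ is a coisometry depending only on $Y_{<i}$, and $U_i$ is an isometry depending only on $Y_{>i}$.

*Proof.* Put $\kappa=\lfloor m/3\rfloor\ge m/5$. We index the matrices by a branch $j$ and a level $1\le l\le a$, in lexicographic order. The branches occupy orthogonal subspaces of $\mathbb C^{m^2}$, and $\pi_j$ is the coordinate map onto branch $j$.

*Case $k\le\kappa$.* Put $a=\lfloor\log(m/k)\rfloor\ge1$ and use $k$ branches of dimension $2^am$. Give $Y_{jl}$ size $2^{a-l}m$, abbreviate $J_{jl}=J_{Y_{jl}}$, and set

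$$V_X=\frac1{\sqrt k}\sum_{j=1}^k\pi_j^*J_{j1}\cdots J_{ja}.$$

Take $q=k$, $\Gamma=J_{j,l-1}^*\cdots J_{j1}^*\pi_j$ and $U=J_{j,l+1}\cdots J_{ja}$. The left side of Eq. (B5) is then zero. There are $\nu=ka\ge(k/3)\log(2m/k)$ matrices, so Eq. (2) gives the required count.

*Case $k>\kappa$.* Fix the integer $b=1+\lceil2/\theta\rceil$, and put $a=1+\lfloor\log_{b^2}(k/\kappa)\rfloor$. Use $\kappa$ branches, each equal to $\mathbb C^m\oplus\mathbb C^{2m}$. Let $\iota$ include the first summand and let $\pi$ be the coordinate map onto the second. Give every $Y_{jl}$ size $m$, and define

$$R_{jl}=\exp\left[\arcsin(b^{1-l})\begin{pmatrix}0&-J_{jl}^*\\J_{jl}&0\end{pmatrix}\right],\qquad V_X=\frac1{\sqrt\kappa}\sum_{j=1}^\kappa\pi_j^*R_{j1}\cdots R_{ja}\,\iota.$$

The unitaries $R_{jl}$ satisfy $\pi R_{jl}\iota=b^{1-l}J_{jl}$ and $\|R_{jl}-I\|\le2b^{1-l}$.

Take $q=\kappa b^{2l-2}\le k$, $\Gamma=\pi R_{j,l-1}^*\cdots R_{j1}^*\pi_j$ and $U=I$. Then

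$$\sqrt q\,\Gamma V_X=b^{l-1}\pi R_{jl}\cdots R_{ja}\iota.$$

Its distance from $J_{jl}$ is at most $b^{l-1}\sum_{l'>l}2b^{1-l'}\le2/(b-1)\le\theta$.

There are $\nu=\kappa a$ matrices. The count follows from

$$\Lambda(m,k)\le125\Lambda(\kappa,k)\le375\kappa^3\log(2k/\kappa)\le375\kappa^3(1+2a\log b).\qquad∎$$

**Proposition B.5 (Information in a catalyst).** Let $V_X$ be the family of Lemma B.4. Suppose that $\tau_X$ is an $\eta_X$-catalyst for $V_X$ under one fixed contraction, and that $k^2\,\mathbb E\eta_X^2\le\theta^2/2$. Then $I(X:Q)\ge c\Lambda(m,k)$.

*Proof.* For each $i$, Markov's inequality gives $k^2\,\mathbb E[\eta_X^2\mid Y_{<i}]\le\theta^2$ with probability at least $1/2$. Conditional on such a prefix, $\Gamma_i$ is fixed and Lemma B.3 applies with $X'=Y_{>i}$.

The four copies are independent given $X$. Subadditivity of entropy and the chain rule therefore give

$$4I(X:Q)\ge I(X:Q^{\otimes4})=\sum_iI(Y_i:Q^{\otimes4}\mid Y_{<i})\ge2^{-19}m^2\nu.\qquad∎$$

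## Appendix C: Proofs of the program bounds

Choose $c_0\le\theta^2/16$, small enough also for the classical estimate below, and put $C_0=9/c_0$.

### 1. Channel sequences

**Proposition C.1 (Information form of the lower bound).** Under the hypotheses of Theorem III.1, there is a finite family of channels $\Phi_x$ on $\mathbb C^d$, depending only on $d,K,\epsilon$, with the following property. Let $X_1,\dots,X_K$ be independent uniform labels. If the register $\Omega$ of any simulator holds an $\epsilon$-program for $(\Phi_{X_1},\dots,\Phi_{X_K})$ with initial output $|0\rangle$, then

$$I(X:\Omega)\ge cK\,\Lambda\big(d,\sqrt{K/\epsilon}\big).$$

*Proof.* Put $m=\lfloor d/2\rfloor\ge3$ and $k=\lfloor(\theta/4)\sqrt{K/\epsilon}\rfloor\ge1$. Let $\Phi_x=\Phi_{V_x}$ for the family of Lemma B.4, and apply Lemma A.3.

For a good pair $(s,x_{<s})$, Eq. (A2) gives $k^2\,\mathbb E[\eta_s^2\mid x_{<s}]\le\theta^2/2$. The catalyst is obtained from $\Omega$ by a channel that does not depend on $X_s$. Data processing and Proposition B.5 thus give

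$$I(X_s:\Omega\mid X_{<s}=x_{<s})\ge c\Lambda(m,k).$$

Good pairs have probability at least $1/2$, so the chain rule gives $I(X:\Omega)\ge cK\Lambda(m,k)/2$. Finally, $m\ge d/3$ and $k\ge(\theta/8)\sqrt{K/\epsilon}$. ∎

### 2. Finite memory

*Proof of Theorem V.1.* The upper bound is Eq. (3). For the lower bound, put

$$\ell=\lfloor\log_d(r/2)\rfloor,\qquad n=d^{\ell+1}>r/2\ge6,\qquad p=2\ell+1\le2\log r,$$

and let $G=\lfloor\lfloor K/2\rfloor/p\rfloor-1$. Since $K\ge C_0\log r\ge4p$, we have

$$G\ge\frac K{9p}\ge\frac K{18\log r}\ge\frac1{2c_0}.$$

Proposition C.1 therefore applies in dimension $n$, with $G$ transitions and error $\epsilon$. Let $\{\Phi_x\}$ be its channel family.

The target's memory holds $\ell$ qudits and one instruction bit, so its dimension is $2d^\ell\le r$. All registers start in $|0\rangle$. Group the transitions into $\lfloor K/2\rfloor$ rounds of two, with an identity transition at the end if $K$ is odd. Give round $s$ an independent uniform label $X_s$.

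The first transition of a round measures its input in the computational basis, records whether the result is nonzero, and outputs $|0\rangle$. The second transition reads this instruction. On value zero it cyclically shifts the visible qudit and the $\ell$ memory qudits. On value one it applies $\Phi_{X_s}$ to these $\ell+1$ qudits.

A tester can apply $\Phi_{X_s}$ exactly to its own $n$-dimensional system during rounds $s-\ell,\dots,s+\ell$. It loads $\ell$ qudits by shifts, supplies the last qudit with instruction one, and unloads by $\ell$ further shifts. No other label affects the result.

For $1\le i\le p$, let

$$\mathcal I_i=\{\ell+i+up:0\le u<G\}.$$

These sets are disjoint. Within one set, the $G$ windows of rounds are disjoint and lie in $\{1,\dots,\lfloor K/2\rfloor\}$.

Take any simulator for $\mathcal P_{d,r}(K)$, with $\epsilon$-programs $\sigma_X$ for these targets. Compose it with the fixed loading and unloading circuit for $\mathcal I_i$, sending zeros in all other rounds. This gives a simulator for $G$ transitions of dimension $n$ with the same program register. Each $\sigma_X$ is an $\epsilon$-program for $(\Phi_{X_s})_{s\in\mathcal I_i}$, and so is its average over the other labels.

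Proposition C.1 and Eq. (B1) now give

$$\log\dim\Omega\ge\sum_{i=1}^pI(X_{\mathcal I_i}:\Omega)\ge c\,pG\,\Lambda\big(n,\sqrt{G/\epsilon}\big).$$

Use $pG\ge K/9$, $n\ge dr/(2d)$ and $G\ge K/(18\log r)$. Monotonicity and homogeneity of $\Lambda$ give the stated bound. ∎

### 3. Classical programs

*Proof of Proposition IV.1.* For the upper bound, every channel on $\mathbb C^d$ is a finite mixture of channels with at most $d$ Kraus operators [1, Appendix H]. Sample one component independently for each transition, and one pure component of the initial state. Round the resulting isometries to nets of radius $\delta=\epsilon/(K+1)$, each with at most $(3/\delta)^{2d^3}$ elements. Telescoping bounds the response error by $\epsilon$. The net labels take $O(Kd^3\log(K/\epsilon))$ bits.

For the lower bound, put $m=\lfloor d/2\rfloor$, $N=m^2(m-1)$ and $\rho^2=128\epsilon/K$. Write $\|C\|_{\rm av}^2=\operatorname{Tr}(C^*C)/m$.

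Consider real $m(m-1)\times m$ matrices. By Eq. (B2) and Markov's inequality, the contractions contain half of a cube of side $c/m$ in $\mathbb R^N$. A ball of radius $\rho$ for $\|\cdot\|_{\rm av}$ has volume at most $(2\pi e\rho^2m/N)^{N/2}$. A maximal $\rho$-separated set of contractions therefore has at least $(c/\rho)^N$ elements. The isometries

$$V_C=\begin{pmatrix}(I-C^*C)^{1/2}\\C\end{pmatrix}$$

are also $\rho$-separated. Apply Lemma A.3 to this family and fix a good pair $(s,x_{<s})$.

For a classical program label $z$, put $\tau_z=\mathcal N_{x_{<s}}(|z\rangle\langle z|)$ and $w_z=\operatorname{Tr}\tau_z\le1$. Define $M_z=w_z^{-1}\operatorname{Tr}_Q[W_s(I\otimes\tau_z)]$, with $M_z=0$ when $w_z=0$.

The squared error in Eq. (A1) is linear in $\tau$. For the component $\tau_z$, projection onto its normalized purification bounds this squared error below by $w_z\|(M_z-V)\psi\|^2$. Averaging over a basis of vectors $\psi$ gives, conditional on $x_{<s}$,

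$$\mathbb E\big[w_z\|M_z-V_{X_s}\|_{\rm av}^2\big]\le8\epsilon/K,\qquad\mathbb Ew_z\ge1/2.$$

Hence $\|M_z-V_{X_s}\|_{\rm av}<\rho/2$ with probability at least $1/2-32\epsilon/(K\rho^2)=1/4$. On this event the nearest family member identifies $X_s$. Fano's inequality gives

$$I(X_s:\Omega\mid X_{<s}=x_{<s})\ge\frac N4\log\frac c\rho-1.$$

For sufficiently small $c_0$, this is at least $cd^3\log(K/\epsilon)$. Summing over good pairs with the chain rule proves the lower bound. ∎
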